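# A NOISY REFLECTION PRINCIPLE FOR VAPNIK–CHERVONENKIS CLASSES

Claude

*Autonomous unpublished manuscript*

We prove that the hypercontractive inequality on the discrete cube, in the interior of its range of exponents, survives taking the maximum over all sign changes along a VC class. The best constant is exponential in the index of the class. As a consequence, Ottaviani's inequality holds for VC classes in every separable metric abelian group, with a factor 3 in the level which cannot be lowered. The same method determines, up to constant factors, the logarithm of the norm of the corresponding Gaussian maximal operator for an arbitrary family of orthogonal maps.

**Notations and definitions.** Classes $\mathcal F\subset 2^I$ are nonempty, and $I$ is finite unless stated otherwise. The *index* $\mathrm{vc}(\mathcal F)$ is the largest size of a set $J$ *shattered* by $\mathcal F$, that is, such that $\{A\cap J:A\in\mathcal F\}=2^J$. A *VC class* is a class of finite index, and a *chain* is a class linearly ordered by inclusion. The letter $L$ stands for universal constants which may change from line to line.

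Let $\mu$ be the uniform probability on $Q=\{-1,1\}^I$. For $x\in Q$ and $A\subset I$, the *reflection* $x^A$ is obtained by changing the signs of the coordinates in $A$, and $x_A$ is the restriction of $x$ to $A$. The *noise operator* is
$$T_\rho f(x)=\mathbb Ef(x\xi),$$
where the $\xi_i$ are independent signs with mean $\rho$ and the product is coordinatewise. We study
$$M_\rho f(x)=\max_{A\in\mathcal F}|T_\rho f(x^A)|.$$

We write $D(V)$ for the relative entropy of the law of $V$ with respect to a reference probability $\nu$. For vectors of signs, $\nu$ is uniform. We use the chain rule for $D$ and the variational inequality
$$\mathbb E\log g(V)\le D(V)+\log\int g\,d\nu\qquad(g\ge0).\tag{1}$$

A *metric abelian group* is an abelian group with a translation invariant metric, and $\|z\|$ is the distance from $z$ to $0$. No homogeneity is assumed, so the spaces $L_p$ with $0\le p<1$ are included.

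**Introduction.** Let $X$ be uniform on $Q$. If $A$ is selected from a chain by a stopping rule, then $X^A$ is again uniform. This reflection principle is the source of Lévy's maximal inequality. Many maximal inequalities pass from chains to intersections of several chains by iteration, as in Cairoli's extension [4] of Doob's inequality.

Kwapień [10] asked whether every VC class can be generated from finitely many chains, and Hoffmann-Jørgensen, Su and Taylor [7] asked a convex version of this question. Positive answers would have carried maximal inequalities and theorems of Itô–Nisio type over to all VC classes. Smoktunowicz [17] showed that both answers are negative.

For sums in Banach spaces another route was found. Latała [11] reduced the Lévy–Ottaviani inequality for VC classes to the Bernoulli conjecture, which was proved by Bednorz and Latała (see [1, Theorem 8.2]). That route represents the norm as a supremum of linear functionals, so it does not apply to arbitrary functions of the variables or to sums in groups. For Lévy's inequality in groups, over families such as initial segments and singletons, see [9].

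This leaves the question behind those of [10] and [7]:

*Does the reflection principle itself extend to VC classes?*

A general class carries no stopping rules, so we must let $A$ depend on all of $X$. Taken literally, the answer is then negative. Let $\#I=n=2^m-1$ and let $H\subset Q$ be the Hamming code. Then $\mu(H)=1/(n+1)$, and each point of $Q$ is within one sign change of exactly one point of $H$. The sets with at most one element form a class of index 1, and we can always choose $A$ in it so that $X^A\in H$.

We show that any fixed positive amount of noise removes this obstruction. Theorem 1 bounds $M_\rho$ from $L_p$ to $L_q$, independently of $\#I$, whenever $1<p\le q<\infty$ and $\rho^2<(p-1)/(q-1)$. Apart from its boundary, this is the whole range of Bonami's inequality [2], which is the case of a class with one member. Theorem 2 is the application to groups. In Banach spaces it gives a proof of the Lévy–Ottaviani inequality for VC classes which uses neither the Bernoulli theorem nor majorizing measures.

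Theorem 3 treats a Gaussian vector to which an orthogonal map, depending on the vector, is applied. The closest result we know is that of Hua, Song and Tudose [8], who write every centered subgaussian vector as a multiple of a sum of three standard Gaussian vectors. Our conclusion concerns the density of a single slightly perturbed vector, and we do not use their theorem.

The proofs reduce arbitrary test functions to product functions. We reveal some coordinates of $X^A$ and some of $X$, and apply a maximum principle to the entropy of what has been revealed. Differentiating entropy along randomly revealed coordinates is a known device (see [13]), and comparisons between noise and erasure appear in [15]. Lemma 2 is a chaining estimate of the kind used for logarithmic loss in [5].

**Reflecting along a VC class.** Our main result is the following.

THEOREM 1. *Let $1<p\le q<\infty$ and $0<\rho<\sqrt{(p-1)/(q-1)}$. There is $C=C(p,q,\rho)$ such that, for every finite $I$ and every $\mathcal F\subset2^I$ of index $d$,*
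$$e^{\rho^2d/(2p)}\le\sup_{f\ne0}\frac{\|M_\rho f\|_q}{\|f\|_p}\le e^{Cd}.$$
*In particular, the upper bound holds with $q=p$ for all $1<p<\infty$ and $0<\rho<1$.*

It rests on an entropy inequality, proved in the next section, and on a pointwise lemma. A *$\theta$-random set* contains each point of $I$ independently with probability $\theta$, and $\mathbb E_R$ denotes the average over such a set $R$.

PROPOSITION. *Let $\mathrm{vc}(\mathcal F)\le d$, $d\ge1$, and let $(X,A)$ have any joint law on $Q\times\mathcal F$. Put $Y=X^A$. If $R$ is a $\theta$-random set, $0<\theta<1$, then*
$$\mathbb E_R\,D(Y_R)\le D(X)+\frac{Ld}{(1-\theta)^3}.$$

For a function $g$ on $Q$, let $g_R$ be its average over the coordinates outside $R$.

LEMMA 1. *Let $1<p\le2$ and $0<\rho<1$. Put $\theta=1-(p-1)(1-\rho)^3/48$ and $\rho'=\rho/\theta$. If $f>0$, $g=T_{\rho'}(f^p)$ and $R$ is $\theta$-random, then*
$$p\log T_\rho f\le\mathbb E_R\log g_R\quad\text{on }Q.\tag{2}$$

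Proof. Note that $\rho'\le(1+\rho)/2$. By translation it is enough to check (2) at $(1,\dots,1)$.

First let $\#I=1$. After scaling, $f(x)=e^{vx/p}$ for some real $v$. With $\Lambda(a,v)=\log(\cosh v+a\sinh v)$, the assertion reads
$$p\Lambda(\rho,v/p)\le\theta\Lambda(\rho',v)+(1-\theta)\Lambda(0,v).\tag{3}$$
Put $z=\tanh v$. We have
$$\partial_v^2\Lambda(\rho,w)=\frac{1-\rho^2}{(\cosh w+\rho\sinh w)^2}\ge(1-\rho)e^{-2|w|}.$$
Taylor's formula therefore gives
$$\Lambda(\rho,v)-p\Lambda(\rho,v/p)\ge(1-\rho)\int_0^{|v|}e^{-2w}\min\{|v|-w,(p-1)w\}\,dw\ge\frac{(p-1)(1-\rho)z^2}{24},$$
where in the last step we kept only $w\le\frac12\min\{|v|,1\}$.

On the other hand, $|\partial_a^2\Lambda(a,v)|=z^2/(1+az)^2\le4z^2/(1-\rho)^2$ for $0\le a\le\rho'$. Since $\rho=\theta\rho'$,
$$\Lambda(\rho,v)-\theta\Lambda(\rho',v)-(1-\theta)\Lambda(0,v)\le\frac{2(1-\theta)z^2}{(1-\rho)^2}=\frac{(p-1)(1-\rho)z^2}{24}.$$
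This proves (3).

For general $I$, let $\pi_R$ be the law of independent signs with mean $\rho'$ on $R$ and mean $0$ elsewhere, and let $P(R)$ be the probability of $R$. The assertion is
$$\mathbb Ef(\xi)\le\prod_R\|f\|_{L_p(\pi_R)}^{P(R)}.$$
Single out a coordinate $i$, and for $R\subset I\setminus\{i\}$ put $F_R(x_i)=\|f(x_i,\cdot)\|_{L_p(\pi_R)}$. Induction on $\#I$ and Hölder's inequality give
$$\mathbb Ef(\xi)\le\mathbb E\prod_RF_R(\xi_i)^{P(R)}\le\prod_R(\mathbb EF_R(\xi_i))^{P(R)},$$
where $\pi_R$ and $P(R)$ now refer to $I\setminus\{i\}$. It remains to apply the one-dimensional case to each $F_R$. ∎

Proof of Theorem 1. For the lower bound, take a shattered set $J$ of size $d$ and $f(x)=\exp(\lambda\sum_{i\in J}x_i)$ with $\lambda=\rho/p$. By Jensen's inequality, $M_\rho f\ge e^{\rho\lambda d}$ everywhere, while $\|f\|_p\le e^{p\lambda^2d/2}$.

For the upper bound, the case $d=0$ is Bonami's inequality, so let $d\ge1$. We may assume $f>0$. Suppose first that $q=p\le2$. Put $Z=\int(M_\rho f)^p\,d\mu$ and let $X$ have density $(M_\rho f)^p/Z$. Let $A$ attain the maximum defining $M_\rho f(X)$, and put $Y=X^A$. By (2), (1) and the Proposition,
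$$\begin{aligned}
D(X)+\log Z&=p\,\mathbb E\log T_\rho f(Y)\le\mathbb E_R\,\mathbb E\log g_R(Y)\\
&\le\mathbb E_RD(Y_R)+\log\|f\|_p^p\\
&\le D(X)+Ld(1-\theta)^{-3}+\log\|f\|_p^p.
\end{aligned}$$
The terms $D(X)$ cancel, and the bound follows.

The case $q=p>2$ follows from $(M_\rho f)^{p/2}\le M_\rho(f^{p/2})$. In general, write $\rho=\rho_1\rho_2$ with $\rho_1^2=(p-1)/(q-1)$ and $\rho_2<1$. Noise commutes with reflections, so $M_\rho f\le T_{\rho_1}M_{\rho_2}f$. Bonami's inequality $\|T_{\rho_1}\|_{p\to q}\le1$ completes the proof. ∎

The first corollary is the reflection principle of the title.

COROLLARY 1. *Let $I$ be countable, $\mathrm{vc}(\mathcal F)=d<\infty$ and $0<\rho<1$. Let $X$ have law $\mu$, and let $A$ be any random member of $\mathcal F$. Let $\xi$ consist of independent signs with mean $\rho$, independent of $(X,A)$. Then $X^A\xi$ has a density with respect to $\mu$, whose $L_q$ norm is at most $e^{C(q,\rho)d}$ for each $1<q<\infty$.*

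Proof. Let $p$ be conjugate to $q$. If $f$ depends on finitely many coordinates, then
$$|\mathbb Ef(X^A\xi)|\le\|M_\rho f\|_p\le e^{Cd}\|f\|_p.$$
Such functions are dense in $L_p$ and determine the law, so duality gives the assertion. ∎

Next, Doob's inequality holds for every VC class once its sets are slightly blurred.

COROLLARY 2. *Let $X=(X_i)_{i\in I}$ have independent coordinates in arbitrary measurable spaces. Let $f(X)\in L_p$, $1<p<\infty$, and put $f_B=\mathbb E(f(X)\mid X_B)$. If $\mathrm{vc}(\mathcal F)=d$ and $R$ is $\delta$-random, $0<\delta<1/2$, then*
$$\Big\|\max_{A\in\mathcal F}|\mathbb E_Rf_{A\triangle R}|\Big\|_p\le e^{C(p,\delta)d}\,\|f(X)\|_p.$$

Proof. Take independent copies $(X_{i,1})$ and $(X_{i,-1})$ of $X$, and define a random function on $Q$ by $F(x)=f((X_{i,x_i})_i)$. For fixed $x$ we may realize $X$ as $(X_{i,-x_i})_i$. Then $f_B=\mathbb E(F(x^B)\mid X)$ for all $B$, so
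$$\max_A|\mathbb E_Rf_{A\triangle R}|\le\mathbb E(M_{1-2\delta}F(x)\mid X).$$
Take $p$th moments, average over $x$, and apply Theorem 1 to each realization of $F$. ∎

The blurring cannot be omitted. If $X$ is uniform on $Q$, $f$ is the indicator of the Hamming code, and $\mathcal F$ consists of the sets missing at most one point, then $\max_Af_A\ge1/2$ everywhere.

**Comparing entropies.** We now prove the Proposition. The VC property enters only through the following estimate for product functions.

LEMMA 2. *Let $\mathrm{vc}(\mathcal F)\le d$, $d\ge1$, $\tau\in[-1,1]^I$ and $v=\sum\tau_i^2$. Then*
$$\log\int\max_{A\in\mathcal F}\prod_i(1+\tau_ix_i^A)\,d\mu(x)\le Ld\log(2+v/d).$$

Proof. Put $\ell=\log(2+v/d)$. The set $J=\{i:|\tau_i|>1/2\}$ has at most $4v$ elements. By Sauer's lemma [16], the number of traces of $\mathcal F$ on $J$ is at most $(e\max\{1,\#J/d\})^d\le e^{Ld\ell}$. For each trace, the product over $J$ has integral 1. We may bound the maximum by the product of the two independent maxima corresponding to $J$ and $I\setminus J$. Hence we may assume that $J$ is empty.

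Put $b_i=\operatorname{artanh}\tau_i$ and $w(B)=\sum_{i\in B}b_i^2$. Then $|\tau_i|\le|b_i|\le2|\tau_i|$, so $w(I)\le4v$. Moreover,
$$Z_A(x):=\sum_i\log(1+\tau_ix_i^A)=c+\sum_ib_ix_i^A,$$
with $c$ independent of $A$ and $x$.

By Haussler's theorem [6], for any probability $P$ on $I$ and $0<\varepsilon\le1$, the class $\mathcal F$ has an $\varepsilon$-net of size at most $(L/\varepsilon)^d$ for the distance $P(A\triangle B)$. Thus for each $k\ge0$ there is $\mathcal N_k\subset\mathcal F$, with $\log\#\mathcal N_k\le Ld(\ell+k)$, such that each $A\in\mathcal F$ has an approximation $A_k\in\mathcal N_k$ satisfying $w(A\triangle A_k)\le4^{-k}d$. Since $I$ is finite, there is $m$ with $Z_{A_m}=Z_A$ for all $A$.

Put $W_k=\max_A(Z_{A_k}-Z_{A_{k-1}})$. Then
$$\max_Ae^{Z_A}\le\sum_{B\in\mathcal N_0}e^{Z_B}e^{W_1+\dots+W_m}.\tag{4}$$
Here $W_k$ is the maximum of at most $\#\mathcal N_k\,\#\mathcal N_{k-1}$ functions of the form
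$$W=\sum_{i\in E}\pm2b_ix_i,\qquad w(E)\le5\cdot4^{-k}d.$$
Under the probability $e^{Z_B}d\mu$, the $x_i$ are independent with means $\pm\tau_i$. Hoeffding's lemma gives
$$\int e^{2^kW}e^{Z_B}\,d\mu\le\exp\big((2\cdot2^k+2\cdot4^k)w(E)\big)\le e^{15d}.$$
By Hölder's inequality with exponents $2^k$,
$$\int e^{W_1+\dots+W_m}e^{Z_B}\,d\mu\le\prod_{k=1}^m\big(\#\mathcal N_k\,\#\mathcal N_{k-1}\,e^{15d}\big)^{2^{-k}}\le e^{Ld\ell}.$$
Integrating (4) finishes the proof. ∎

The passage from product functions to all functions is made by a maximum principle.

LEMMA 3. *Let $\kappa>0$, and let $\varphi$ be bounded and continuous on $\{(s,t):s,t\ge0,\ s+t<1\}$, with $\varphi(0,t)\le D_0$ for all $t$. Suppose that $\partial_s\varphi$ exists and is nonnegative for $s>0$. Suppose also that, for $s>0$ and $0<\delta<1-s-t$, the number $u=\delta\,\partial_s\varphi(s,t)$ satisfies*
$$u\le\varphi(s,t+\delta)-\varphi(s,t)+\kappa+\sqrt{\kappa u}.\tag{5}$$
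*Then $\varphi(s,t)\le D_0+L\kappa(1-s-t)^{-3}$.*

Proof. Write $r=1-s-t$ and $\beta(s,t)=16\kappa e^{13s}r^{-3}$. We claim that $\varphi<D_0+\beta$.

The set where the claim fails is compact, because $\beta\to\infty$ as $r\to0$. Suppose it is nonempty, and take a point $(s,t)$ in it with the smallest $s$. Then $s>0$. By continuity, $\varphi(s,\cdot)\le D_0+\beta(s,\cdot)$, with equality at $t$. Also $\partial_s\varphi(s,t)\ge\partial_s\beta(s,t)$.

Take $\delta=r^2/2$ and write $\beta=\beta(s,t)$. Then
$$u\ge u_0:=\delta\,\partial_s\beta=\beta\big(\tfrac32r+\tfrac{13}2r^2\big),\qquad\kappa\le u_0\le8\beta r.$$
Since $(1-z)^{-3}\le1+3z+22z^2$ for $0\le z\le1/2$,
$$\varphi(s,t+\delta)-\varphi(s,t)\le\beta\big((1-r/2)^{-3}-1\big)\le\beta\big(\tfrac32r+\tfrac{11}2r^2\big)=u_0-\beta r^2.$$
The function $u-\sqrt{\kappa u}$ increases for $u\ge\kappa$, so (5) holds with $u_0$ in place of $u$. As $\kappa\le\beta r^3/16$, we obtain
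$$\beta r^2\le\kappa+\sqrt{8\kappa\beta r}\le\beta r^2\Big(\frac1{16}+\frac1{\sqrt2}\Big),$$
a contradiction. ∎

Proof of the Proposition. Independently of $(X,A)$, split $I$ into three sets $R,V,W$. Each point is placed independently, with respective probabilities $s$, $t$ and $r=1-s-t$. Define
$$\varphi(s,t)=\mathbb E_{R,V}\,D(Y_R,X_V).$$
This is a polynomial in $s,t$. We have $\varphi(0,t)\le D(X)$, and the quantity to be bounded is $\varphi(\theta,0)$. By Lemma 3 it suffices to verify (5) with $\kappa=Ld$.

Let $\mathcal O=(R,V,Y_R,X_V)$ be what has been revealed. For $i\in W$ put $\tau_i=\mathbb E(Y_i\mid\mathcal O)$. The relative entropy of a sign with mean $\tau$ is
$$h(\tau)=\tfrac{1+\tau}2\log(1+\tau)+\tfrac{1-\tau}2\log(1-\tau)\ge\tau^2/2.$$
By the chain rule, moving $i$ from $W$ to $R$ increases $D(Y_R,X_V)$ by $\mathbb E(h(\tau_i)\mid R,V)$. Differentiating the law of the partition one point at a time gives
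$$r\,\partial_s\varphi(s,t)=\mathbb E\sum_{i\in W}h(\tau_i)\ge0.$$

Now choose $J\subset W$ by keeping each point with probability $\delta/r$, independently of everything else. The variable $\eta=\sum_{i\in J}h(\tau_i)$ has mean $u=\delta\,\partial_s\varphi$. Let $D^*$ be the relative entropy of the conditional law of $X_J$ given $(\mathcal O,J)$. The pair $(R,V\cup J)$ corresponds to the parameters $(s,t+\delta)$, so the chain rule gives
$$\mathbb ED^*=\varphi(s,t+\delta)-\varphi(s,t).$$

Given $(\mathcal O,J)$, the numbers $\tau_i$ are fixed, and
$$\eta=\mathbb E\Big(\log\prod_{i\in J}(1+\tau_iY_i)\Bigm|\mathcal O,J\Big)\le\mathbb E\Big(\log\max_{B\in\mathcal F}\prod_{i\in J}(1+\tau_iX_i^B)\Bigm|\mathcal O,J\Big).$$
Apply (1) to the conditional law of $X_J$, and Lemma 2 to the traces of $\mathcal F$ on $J$. This yields
$$\eta\le D^*+Ld\log(2+2\eta/d)\le D^*+\kappa+\sqrt{\kappa\eta},$$
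where $\kappa$ is a universal multiple of $d$. Taking expectations and using the concavity of the square root, we get (5). ∎

**Summing in abelian groups.** For independent variables $X_i$ in a group, put $S_A=\sum_{i\in A}X_i$. For a chain, Ottaviani's inequality is (6) below with $t$ in place of $3t$ and with constant 1.

THEOREM 2. *Let $(X_i)_{i\in I}$ be independent random variables in a separable metric abelian group, and let $\mathrm{vc}(\mathcal F)\le d$, $d\ge1$. For all $s,t\ge0$,*
$$\mathbb P\Big(\max_{A\in\mathcal F}\|S_A\|>s+3t\Big)\,\min_{A\in\mathcal F}\mathbb P(\|S_I-S_A\|\le s)\le e^{Ld}\,\mathbb P(\|S_I\|>t).\tag{6}$$
*If $3$ is replaced by a smaller number, the statement becomes false already for $d=1$, whatever constant stands on the right.*

Proof. Take independent copies $(X_{i,1})$ and $(X_{i,-1})$ of the sequence, and put $\Sigma(x)=\sum_iX_{i,x_i}$ for $x\in Q$. Fix these copies for the moment. Let $f$ be the indicator of the set of $x$ for which $\|\Sigma(x)\|>t$ or $\|\Sigma(-x)\|>t$.

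Given $y\in Q$, split $I$ into $J_1,J_2,J_3$ by placing the points independently and uniformly. Then
$$\Sigma(y)=\Sigma(y^{J_1})+\Sigma(y^{J_2})-\Sigma(-y^{J_3}).\tag{7}$$
Indeed, put $a=X_{i,y_i}$ and $b=X_{i,-y_i}$. The contribution of $i$ to the right side is $b+a-b$, $a+b-b$ or $a+a-a$, according as $i$ lies in $J_1$, $J_2$ or $J_3$.

If $\|\Sigma(y)\|>3t$, then (7) shows that $f(y^{J_1})+f(y^{J_2})+f(y^{J_3})\ge1$. Each term has mean $T_{1/3}f(y)$, so $T_{1/3}f(y)\ge1/3$. Theorem 1 with $p=q=2$ gives
$$\mu\{x:\max_A\|\Sigma(x^A)\|>3t\}\le9\|M_{1/3}f\|_2^2\le e^{Ld}\int f\,d\mu.$$

Now take expectations over the copies. For each $x$, the family $(\Sigma(x^A))_A$ has the law of $(S_A+S'_{I\setminus A})_A$, where $S'$ is formed from an independent copy of $(X_i)$. Hence
$$\mathbb P\Big(\max_A\|S_A+S'_{I\setminus A}\|>3t\Big)\le2e^{Ld}\,\mathbb P(\|S_I\|>t).$$
On the event $\max_A\|S_A\|>s+3t$, select a maximizing set $A$ as a function of $(X_i)$. If also $\|S'_{I\setminus A}\|\le s$, then $\|S_A+S'_{I\setminus A}\|>3t$. Since $S'$ is independent of $(X_i)$, (6) follows.

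To see that 3 is optimal, let $n=2^m-1\ge3$ and regard the Hamming code $H$ as a subset of $\{0,1\}^n$. In $\mathbb Z^{n+1}$, with basis $e_0,\dots,e_n$, put
$$K=\{(1,z):z\in\{0,1\}^n\setminus H\}.$$
Let $\|\cdot\|$ be the minimum of 3 and the word length with respect to $K\cup(-K)$. A word of even length has an even coordinate at $e_0$, so $\|(1,z)\|=3$ for $z\in H$.

Take $I=\{0,\dots,n\}$, $X_0=e_0$ and $X_i=\zeta_ie_i$ for $i\ge1$, where $\zeta$ is uniform on $\{0,1\}^n$. The class $\mathcal F=\{I\setminus\{i\}:1\le i\le n\}$ has index 1. We have
$$\mathbb P(\|S_I\|>1)=\frac1{n+1},\qquad\mathbb P(S_I=S_A)=\frac12\quad(A\in\mathcal F).$$
Moreover, $\max_A\|S_A\|=3$ whenever $\zeta$ arises from a codeword by changing one 0 to 1. All these points are distinct. Since $H$ is closed under complementation, their number is $n\,\#H/2$, so their total probability is $n/(2n+2)\ge1/4$.

Thus for $s=0$, $t=1$ and any number smaller than 3 in its place, the left side of (6) is at least $1/8$, while $\mathbb P(\|S_I\|>t)\to0$ as $n\to\infty$. ∎

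We deduce a theorem of Itô–Nisio type.

COROLLARY 3. *Let $I$ be countable, and let $(X_i)_{i\in I}$ be independent variables in a complete separable metric abelian group. Suppose that for each $\varepsilon>0$ there is a finite $J$ such that $\mathbb P(\|S_B\|>\varepsilon)<\varepsilon$ for all finite $B\subset I\setminus J$. Let $\mathcal F$ be a VC class, and let finite sets $I_n$ increase to $I$. Then, almost surely, $S_{A\cap I_n}$ converges uniformly in $A\in\mathcal F$.*

Proof. Put
$$V_n=\sup\{\|S_{A\cap(I_k\setminus I_n)}\|:A\in\mathcal F,\ k\ge n\}.$$
This is a supremum over countably many finite sets. By Sauer's lemma these sets have at most $(j+1)^{\mathrm{vc}(\mathcal F)+1}$ traces on any $j$ points, so their index is bounded independently of $n$.

Let $\varepsilon<1/2$ and $I_n\supset J$. Apply (6) on $I_m\setminus I_n$ with $s=t=\varepsilon$, and let $m\to\infty$. We get $\mathbb P(V_n>4\varepsilon)\le C\varepsilon$, with $C$ depending only on $\mathrm{vc}(\mathcal F)$. Hence $V_n\to0$ in probability. Since $V_m\le2V_n$ for $m\ge n$, the convergence is almost sure, and completeness gives the assertion. ∎

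**Rotating a Gaussian vector.** In Gauss space the transformations need not act on the coordinates separately, and they need not commute. In this section $\Gamma$ is a standard Gaussian vector in $\mathbb R^n$, $\gamma_s$ is the law of $\sqrt s\,\Gamma$, and norms are taken with respect to $\gamma_1$. We put
$$T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,\Gamma).$$
For a nonempty set $\mathcal U$ of orthogonal matrices, let
$$M_\rho f(x)=\sup_{U\in\mathcal U}|T_\rho f(Ux)|,\qquad\sigma=\sup_{|v|=1}\mathbb E\sup_{U\in\mathcal U}\langle v,U\Gamma\rangle.$$
The number $\sigma$ involves only linear functions, and $\sigma^2$ takes the place of the index.

THEOREM 3. *For $p,q,\rho$ as in Theorem 1 there is $C=C(p,q,\rho)$ such that, for all $n$ and $\mathcal U$,*
$$e^{\rho^2\sigma^2/(2p)}\le\sup_{f\ne0}\frac{\|M_\rho f\|_q}{\|f\|_p}\le e^{C\sigma^2}.$$

Proof. For the lower bound, take $f(x)=e^{\lambda\langle v,x\rangle}$, where $v$ attains $\sigma$ and $\lambda=\rho\sigma/p$. Jensen's inequality gives $\|M_\rho f\|_q\ge e^{\rho\lambda\sigma}$, while $\|f\|_p=e^{p\lambda^2/2}$.

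For the upper bound, $T_\rho$ commutes with orthogonal maps, so Nelson's hypercontractive inequality [14] reduces the problem to $q=p$, as before. If $\sigma=0$, then $\mathcal U$ has one element and there is nothing more to prove. By approximation and the continuity of $T_\rho f$, we may assume that $\mathcal U$ is finite and that $f$ lies between two positive constants.

We first need the analogue of Lemma 1. Define $\rho'\in(\rho,1)$ by $1-\rho'^2=(1-\rho^2)/p$, and put $\theta=\rho/\rho'$ and $g=T_{\rho'}(f^p)$. Borell's reverse hypercontractive inequality [3] states that
$$\int\log T_aF\,d\gamma_1\ge\log\|F\|_{1-a^2}\qquad(F>0,\ 0<a<1).$$
Applying it with $a^2=1-1/p$ to $F(z)=f(\rho y+\sqrt{1-\rho^2}\,z)^p$, we get
$$p\log T_\rho f(y)\le T_\theta(\log g)(y).\tag{8}$$

Put $Z=\|M_\rho f\|_p^p$ and $\psi=(M_\rho f)^p/Z$. Let $\mathbf U(x)$ be a measurable choice of a maximizer in $M_\rho f(x)$, and let $\psi_U$ equal $\psi$ on $\{x:\mathbf U(x)=U\}$ and $0$ elsewhere. Let $(B_s)_{0\le s\le1}$ have density $\psi(B_1)$ with respect to Wiener measure. Write $\mathbf U=\mathbf U(B_1)$ and $D_0=\int\psi\log\psi\,d\gamma_1$.

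Define $\varphi(s,t)$ as the relative entropy of
$$\mathcal O=(\mathbf UB_s,\ B_{s+t}-B_s)$$
with respect to $\gamma_s\otimes\gamma_t$. With $r=1-s-t>0$, the density of $\mathcal O$ is
$$w_{s,t}(y,z)=\sum_{U\in\mathcal U}(\psi_U*\gamma_r)(U^{-1}y+z).$$
It is positive, smooth and bounded by $\#\mathcal U\,\|\psi\|_\infty$. Hence $\varphi$ is bounded and continuous. Also $\varphi(0,t)\le D_0$ by Jensen's inequality.

Since the matrices are orthogonal, $\partial_sw+\frac12\Delta_yw=0$. The Cauchy–Schwarz inequality gives $|\nabla_yw|^2/w\le\#\mathcal U\,\|\psi\|_\infty/r$. Itô's formula for $w\log w$, under Wiener measure, therefore yields
$$\partial_s\varphi=\tfrac12\mathbb E|m|^2,\qquad m=(\nabla_y\log w_{s,t})(\mathcal O).$$

Let $0<\delta<r$ and $N=B_{s+t+\delta}-B_{s+t}$. The density of $(\mathcal O,N)$ at $(y,z,z')$ is $w_{s,t+\delta}(y,z+z')$. So if $D^*$ is the relative entropy of the conditional law of $N$ given $\mathcal O$, with respect to $\gamma_\delta$, then
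$$\mathbb ED^*=\varphi(s,t+\delta)-\varphi(s,t).$$
Gaussian integration by parts, for each $U$ separately, gives
$$\mathbb E(\mathbf UN\mid\mathcal O=(y,z))=\frac{\delta}{w_{s,t}(y,z)}\sum_UU\,\nabla(\psi_U*\gamma_r)(U^{-1}y+z)=\delta m.$$

For fixed $m$, the function $\Phi(x)=\max_U\langle m,Ux\rangle$ is $|m|$-Lipschitz, and its $\gamma_\delta$-mean is at most $\sigma\sqrt\delta\,|m|$. By Gaussian concentration [12],
$$\log\int e^\Phi\,d\gamma_\delta\le\sigma\sqrt\delta\,|m|+\tfrac12\delta|m|^2.$$
Thus (1) gives
$$\delta|m|^2\le\mathbb E(\Phi(N)\mid\mathcal O)\le D^*+\sigma\sqrt\delta\,|m|+\tfrac12\delta|m|^2.$$
Taking expectations, we obtain (5) with $\kappa=2\sigma^2$. By Lemma 3,
$$\varphi(\theta^2,0)\le D_0+L\sigma^2(1-\theta^2)^{-3}.$$

Given $B_1$, the process $B$ is a Brownian bridge. So $\mathbf UB_{\theta^2}/\theta$ has the law of $\theta\,\mathbf UB_1+\sqrt{1-\theta^2}\,\Gamma$, with $\Gamma$ independent of $B_1$. By (8) and (1),
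$$D_0+\log Z=p\,\mathbb E\log T_\rho f(\mathbf UB_1)\le\mathbb E\log g(\mathbf UB_{\theta^2}/\theta)\le\varphi(\theta^2,0)+\log\|f\|_p^p.$$
Combining the last two displays proves the theorem. ∎

Remark. Corollary 2 holds with $\delta=0$ for intersections of a bounded number of chains, by [4], and fails with $\delta=0$ for a class of index 1. We do not know whether it holds with $\delta=0$ for every VC class closed under intersections. Our argument does not decide this, because it needs a positive proportion of unrevealed coordinates.
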